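\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{question}{Question}
\newcommand{\xhdr}[1]{\medskip\noindent\textbf{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{Online Submodular Bipartite Matching via Random Completion:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Online Submodular Bipartite Matching (OSBM), vertices drawn independently
from a known distribution arrive over $T$ rounds. Each is matched at once into
a fixed set $U$ or discarded, and a monotone submodular function scores the
result. Dickerson, Sankararaman, Srinivasan and Xu proved that sampling edges
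from a fractional solution is $(1-1/\ee)^2$-competitive, provided that
$T\to\infty$ and $|U|=o(\sqrt T)$. We give a short, self-contained proof for
the same algorithm that needs neither assumption. We complete the current
matching with independently sampled edges at the vertices still available.
The expected value of this completion never decreases, and each round gains in
expectation at least a $1/T$ fraction of the gap to it. A similar argument
gives the ratio $(1-\ee^{-2})/2$ for an algorithm that solves one linear
program per round.
\end{abstract}

\section{Introduction}

Online bipartite matching, introduced by Karp, Vazirani and
Vazirani~\cite{kvv}, models markets in which a request must be served before
later requests are seen. A linear objective measures the quality of each match
separately. To reward diversity among the matches as well, Dickerson,
Sankararaman, Srinivasan and Xu~\cite{dssx} studied a submodular objective in
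the following model, called OSBM.

\xhdr{Main model.}
The input is a bipartite graph $G=(U,V,E)$, a horizon $T$, probabilities
$(p_v)_{v\in V}$ with sum at most $1$, and a value oracle for a monotone
submodular function $f$ on $E$. In each round, independently, at most one
vertex arrives, and it has type $v$ with probability $p_v$. The rates
$r_v=Tp_v$ lie in $(0,1]$; types of rate zero are deleted. Each arrival is
immediately discarded or matched to an available neighbor in $U$, which then
stays unavailable. A type that arrives several times may be matched several
times. The goal is to maximize the expected value of $f$ on the matched edges.

The main result of~\cite[Theorem~2]{dssx} is that an algorithm called MMP-ALG
has competitive ratio at least $(1-1/\ee)^2\approx0.3996$ when $T\to\infty$
and $|U|=o(\sqrt T)$. The two assumptions are used to determine the limiting
distribution of the final matching.

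\begin{question}\label{q}
Can this ratio be proved without determining the distribution of the matching?
\end{question}

\xhdr{Our contributions.}
We answer Question~\ref{q} with a proof that looks at a single round and
applies one elementary inequality twice. It holds for every $U$ and every $T$
(Theorem~\ref{thm:main}). The same inequality gives the known offline bound,
whose proof we include, so no outside result on submodular functions is used.
As a by-product, we obtain the ratio $(1-\ee^{-2})/2\approx0.432$ with a
different algorithm (Theorem~\ref{thm:lp}). Theorem~\ref{thm:main} does not
depend on this second result. All proofs appear in the supplementary materials
below, with the main argument in Section~\ref{sec:main}.

\xhdr{Related work.}
The proof in~\cite{dssx} is the only earlier proof of the theorem that we know.
It already exchanges an independent sample at one offline vertex for a single
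edge, using a special case of~\eqref{eq:sub} below. Our change is to make these
exchanges during the run, as the vertices get matched. The closest precedent
for our potential is due to Adamczyk, Sviridenko and Ward~\cite{asw}. For
stochastic probing, they track the multilinear value of the remaining
fractional solution on top of the chosen elements, and charge its decrease to
the algorithm's gain.

Our final recurrence is that of the greedy algorithm~\cite{nwf}. Kapralov, Post
and Vondr\'ak~\cite{kpv} used it for submodular welfare with i.i.d.\ arrivals,
where offline agents never become unavailable. The offline phase is continuous
greedy~\cite{ccpv}, and the bound we need for it appears
in~\cite[Lemma~6]{asw}, where it is credited to Vondr\'ak. Our second algorithm
and its analysis adapt Residual Random Greedy~\cite{bfns,bfg} to online
arrivals. Kesselheim and T\"onnis~\cite{kt} also solve an offline problem in
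each round, for submodular matching in random order. Finally, a general way to
compare a dependent random set with an independent one is to prove negative
dependence and then invoke submodular dominance~\cite{cv,qs}. Our proof needs
neither step.

\section{Preliminaries}

Let $m=|E|\ge1$, and let $E(w)$ be the set of edges at a vertex $w$. For
$A\subseteq E$ and $u\in U$, put $A_u=A\cap E(u)$. We write
$f(A\mid S)=f(S\cup A)-f(S)$ and identify an edge $e$ with $\{e\}$. After $t$
rounds, $M_t$ denotes the set of matched edges and $U_t$ the set of available
offline vertices.

\begin{definition}[Monotone submodular function]
A function $f:2^E\to\mathbb R$ with $f(\emptyset)=0$ is monotone submodular if
$f(e\mid S)\ge f(e\mid S')\ge0$ for all $e\in E$ and $S\subseteq S'\subseteq E$.
\end{definition}

Adding the elements of a set $Q$ one at a time shows that
$f(Q\mid S)\le\sum_{e\in Q}f(e\mid S)$. Hence, for a fixed set $S$ and any
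random set $Q$,
\begin{equation}\label{eq:sub}
\E[f(Q\mid S)]\le\sum_{e\in E}\Pr[e\in Q]\,f(e\mid S).
\end{equation}

\begin{definition}[Multilinear extension]
For $x\in[0,1]^E$, let $R(x)$ contain each edge $e$ independently with
probability $x_e$. The multilinear extension of $f$ is $F(x)=\E[f(R(x))]$.
\end{definition}

\begin{definition}[Competitive ratio]
Let $\OPT$ be the largest value of a matching of the realized arrivals. An
algorithm is $c$-competitive if $\E[f(M_T)]\ge c\,\E[\OPT]$ on every instance.
\end{definition}

\section{Challenges and Main Techniques}

\xhdr{Offline phase.}
The edges of the hindsight optimum may be correlated in any way. This causes no
difficulty, because the right side of~\eqref{eq:sub} depends only on marginal
probabilities.

\xhdr{Online phase.}
We must compare $M_T$ with the independent sample $R(x)$, although the offline
vertices compete for the same $T$ rounds. The proof in~\cite{dssx} uses Poisson
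tail estimates to show that these vertices are asymptotically independent. It
then computes the limiting law at each vertex, passes to a product distribution
one vertex at a time, and applies a scaling inequality for $F$.

We instead draw $R=R(x)$ once, for the analysis only, and let $R_u$ stand in for
the match of $u$ until $u$ is matched. By~\eqref{eq:sub}, the edge that replaces
$R_u$ is on average worth at least as much as $R_u$. The completed matching
therefore always has expected value at least $F(x)$. By~\eqref{eq:sub} again,
each round gains on average at least $1/T$ of the value that the remaining sets
$R_u$ add to the matching. These two facts give the theorem.

\section{Offline Phase}

The multilinear maximization program (MMP) of~\cite{dssx} maximizes $F$ over
\[
\cP=\Big\{x\in\mathbb R_{\ge0}^E:\
\sum_{e\in E(v)}x_e\le r_v\ \ \forall v\in V,\quad
\sum_{e\in E(u)}x_e\le1\ \ \forall u\in U\Big\}.
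\]
Put $w_e(y)=\E[f(e\mid R(y))]$. \emph{Continuous greedy} starts at $y(0)=0$,
moves at time $s\in[0,1]$ with a velocity $z\in\cP$ that maximizes
$z\cdot w(y(s))$, and returns $x=y(1)$.

\begin{lemma}[Vondr\'ak; see~\cite{asw}]\label{lem:off}
Continuous greedy returns $x\in\cP$ with $F(x)\ge(1-1/\ee)\E[\OPT]$.
\end{lemma}

Continuous greedy is an idealized process. Section~\ref{sec:finite} replaces it
by a finite procedure, polynomial in the input size and $T$, and shows that the
final ratio is still at least $(1-1/\ee)^2$.

\section{Online Algorithms}

\xhdr{The MMP-based algorithm.}
Algorithm~\ref{alg} is the algorithm of~\cite{dssx}. The constraints of $\cP$ at
$V$ make its sampling step well defined.

\begin{algorithm}[h]
\caption{MMP-ALG}\label{alg}
\begin{algorithmic}
\STATE \textbf{Offline phase:} Compute $x\in\cP$ by continuous greedy.
\STATE \textbf{Online phase:} On an arrival of type $v$, draw at most one edge,
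choosing $e\in E(v)$ with probability $x_e/r_v$. Add it to the matching if its
offline endpoint is available.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
For every instance of OSBM and every $x\in\cP$, the online phase satisfies
\begin{equation}\label{eq:main}
\E[f(M_T)]\ge\big(1-(1-1/T)^T\big)F(x).
\end{equation}
Consequently, MMP-ALG is $(1-1/\ee)^2$-competitive, with no restriction on
$|U|$ or $T$.
\end{theorem}

The tight example in~\cite{dssx} gives equality in~\eqref{eq:main} for every
$T$. It consists of $T$ disjoint edges, with $r_v=x_e=1$ and $f(S)=|S|$.

\xhdr{An LP-based algorithm.}
Our second algorithm, LP-ALG, has no offline phase. Before round $t+1$, it finds
$x\in\cP$ maximizing the linear function
\[
L_t(x)=\sum_{u\in U_t}\sum_{e\in E(u)}x_e\,f(e\mid M_t),
\]
and it uses this $x$ for one round of the online phase of Algorithm~\ref{alg}.

\begin{theorem}\label{thm:lp}
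LP-ALG is $(1-\ee^{-2})/2$-competitive, with no restriction on $|U|$ or $T$.
\end{theorem}

\section{Conclusion}

Completing the current matching at random reduces the analysis of MMP-ALG to a
calculation about one round, and gives the exact online factor relative to
$F(x)$ for every horizon. We do not claim that either competitive ratio above
is the best possible for OSBM.

\section{Supplementary Materials}

\subsection{Proof of Lemma~\ref{lem:off}}\label{sec:off}

\begin{proof}
Let $O$ be an optimal matching for an independent copy of the arrivals, and put
$q_e=\Pr[e\in O]$. The degree of $u$ in $O$ is at most $1$, and the degree of $v$
is at most its number of arrivals. Thus $q\in\cP$. By~\eqref{eq:sub} and
monotonicity, $\sum_e q_ef(e\mid S)\ge\E[\OPT]-f(S)$ for every $S$. Averaging
over $S=R(y)$ gives
\begin{equation}\label{eq:dir}
q\cdot w(y)\ge\E[\OPT]-F(y).
\end{equation}
Also $\partial_eF(y)=\E[f(e\mid R(y)\setminus e)]\ge w_e(y)$. The choice of
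velocity therefore gives $\frac{d}{ds}F(y(s))\ge\E[\OPT]-F(y(s))$, which
integrates to $F(y(1))\ge(1-1/\ee)\E[\OPT]$. Finally, $y(1)$ is an average of
points of $\cP$, so it lies in $\cP$.
\end{proof}

\subsection{Full Proof of Theorem~\ref{thm:main}}\label{sec:main}

\begin{proof}
In each round, independently of the past, the edge $e=(u,v)$ is drawn with
probability $p_vx_e/r_v=x_e/T$. Take $R=R(x)$ independent of the entire run,
and define the \emph{completion}
\[
H_t=M_t\cup\bigcup_{u\in U_t}R_u .
\]
It need not be a matching. In the next two steps we condition on the first
$t<T$ rounds. This fixes $M_t$ and $U_t$ and does not change the law of $R$.

\emph{The completion does not lose value.}
For $u\in U_t$, put $S^u=H_t\setminus E(u)$. If round $t+1$ draws an edge
$e\in E(u)$, the completion changes from $S^u\cup R_u$ to $S^u\cup e$. If no edge
at $U_t$ is drawn, it stays the same. Hence
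\begin{align*}
\E[f(H_{t+1})-f(H_t)]
&=\frac1T\sum_{u\in U_t}\E\Big[\sum_{e\in E(u)}x_e
   \big(f(e\mid S^u)-f(R_u\mid S^u)\big)\Big]\\
&\ge\frac1T\sum_{u\in U_t}\E\Big[\Big(\sum_{e\in E(u)}x_ef(e\mid S^u)\Big)
   -f(R_u\mid S^u)\Big]\ \ge\ 0.
\end{align*}
The first inequality uses $\sum_{e\in E(u)}x_e\le1$ and $f(R_u\mid S^u)\ge0$.
The second is~\eqref{eq:sub} with $Q=R_u$, which applies because $R_u$ is
independent of $S^u$.

\emph{The matching gains a $1/T$ fraction of the gap.}
By~\eqref{eq:sub} with $S=M_t$ and $Q=\bigcup_{u\in U_t}R_u$,
\[
\E[f(M_{t+1})-f(M_t)]
=\frac1T\sum_{u\in U_t}\sum_{e\in E(u)}x_ef(e\mid M_t)
\ge\frac1T\,\E[f(H_t)-f(M_t)].
\]

Now remove the conditioning. Since $H_0=R$, the first step gives
$\E[f(H_t)]\ge F(x)$ for all $t$. The second step then gives
\[
F(x)-\E[f(M_{t+1})]\le(1-1/T)\big(F(x)-\E[f(M_t)]\big).
\]
Iterating from $M_0=\emptyset$ proves~\eqref{eq:main}. The competitive ratio
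follows from $(1-1/T)^T\le1/\ee$ and Lemma~\ref{lem:off}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lp}}

\begin{proof}
Take $O$ and $q$ as in Section~\ref{sec:off}, with $O$ independent of the run.
This time let $H_t=M_t\cup\bigcup_{u\in U_t}O_u$. Put $a_t=\E[f(M_t)]$ and
$h_t=\E[f(H_t)]$. Since $q\in\cP$, the choice of $x$ and~\eqref{eq:sub} give
\begin{equation}\label{eq:gain}
a_{t+1}-a_t\ge\E[L_t(q)]/T\ge(h_t-a_t)/T.
\end{equation}
Given $O$ and the first $t$ rounds, each $u\in U_t$ is matched in the next round
with probability at most $1/T$. If it is, $f(H_t)$ drops by at most
$f(O_u\mid H_t\setminus E(u))\le f(O_u\mid M_t)$. As $|O_u|\le1$,
\[
h_t-h_{t+1}\le\frac1T\,\E\Big[\sum_{u\in U_t}f(O_u\mid M_t)\Big]
=\E[L_t(q)]/T\le a_{t+1}-a_t.
\]
Thus $h_t+a_t\ge h_0=\E[\OPT]$, and~\eqref{eq:gain} yields
\[
\E[\OPT]-2a_{t+1}\le(1-2/T)\big(\E[\OPT]-2a_t\big).
\]
For $T\ge2$, iteration gives $\E[\OPT]-2a_T\le\ee^{-2}\E[\OPT]$. For $T=1$, the
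same inequality gives $a_1\ge\E[\OPT]$.
\end{proof}

\subsection{Technical Details: A Finite Offline Phase}\label{sec:finite}

For completeness, we check that the usual discretization of continuous
greedy~\cite{ccpv} preserves the ratio in Theorem~\ref{thm:main}. Let $N=14mT$
and $\delta=m/N$. Start at $y=0$ and repeat the following step $N$ times.
Estimate each $w_e=w_e(y)$ by the mean $\hat w_e$ of $N^2$ independent samples
of $f(e\mid R(y))$, find $z\in\cP$ maximizing $z\cdot\hat w$, and replace $y$ by
$y+z/N$. The output $x$ is an average of points of $\cP$, so it lies in $\cP$.

\begin{lemma}
With this offline phase, MMP-ALG is $(1-1/\ee)^2$-competitive.
\end{lemma}

\begin{proof}
Condition on the point $y$ at the start of a step, and let $e=(u,v)$. The samples
for $e$ lie in $[0,f(e)]$, so the variance bound gives
$\E|\hat w_e-w_e|\le f(e)/(2N)$. Type $v$ arrives at least once with probability
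at least $1-\ee^{-r_v}\ge r_v/2$, so $r_vf(e)\le2\E[\OPT]$. We also have
$z\cdot\hat w\ge q\cdot\hat w$ and $|z_e-q_e|\le r_v$. Together
with~\eqref{eq:dir}, these give
\[
\E[z\cdot w]\ge q\cdot w-\sum_{e=(u,v)\in E}r_v\,\E|\hat w_e-w_e|
\ge(1-\delta)\E[\OPT]-F(y).
\]
Next fix $z$, and take $Q=R(z/N)$ independent of $R(y)$. The set $R(y)\cup Q$
contains edges independently, with probabilities at most $y_e+z_e/N$. Moreover,
$\Pr[Q=\{e\}]\ge(1-\delta)z_e/N$. By monotonicity,
\[
F(y+z/N)-F(y)\ge\E[f(Q\mid R(y))]\ge(1-\delta)\,z\cdot w/N.
\]
The expected increase of $F$ in one step is therefore at least
$\big((1-2\delta)\E[\OPT]-F(y)\big)/N$. After $N$ steps,
\[
\E[F(x)]\ge(1-1/\ee)\Big(1-\frac1{7T}\Big)\E[\OPT].
\]
The online phase makes up for this loss. From
$(1-1/T)^T\le\ee^{-1-1/(2T)}\le\ee^{-1}\big(1-\frac1{3T}\big)$ we get
\[
1-(1-1/T)^T\ge(1-1/\ee)\Big(1+\frac1{6T}\Big).
\]
Apply~\eqref{eq:main} conditionally on $x$, and use
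$\big(1+\frac1{6T}\big)\big(1-\frac1{7T}\big)\ge1$ for $T\ge1$.
\end{proof}

\end{document}
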